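\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exactly unbiased estimation of autocorrelations for zero-mean Gaussian processes with short or long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the autocorrelations of a zero-mean stationary Gaussian process can be estimated without bias from one finite record, when its variance and spectral density are entirely unknown. For lag $k$, $k+2$ observations suffice, and $\max(7,k+4)$ give a finite variance. More generally, a rational function of finitely many autocovariances has an unbiased estimator at some sample size if and only if it has no pole in the complex tube over the cone of positive definite Toeplitz matrices. This covers partial autocorrelations, Yule--Walker coefficients and inverse covariance matrices. The unbiased estimators can be made first-order equivalent to the usual plug-in estimators for every spectral density. At positive continuous spectral densities they have the least asymptotic variance possible for an estimator that is unbiased over the whole class. With an unknown constant mean, one further invariance condition is necessary and sufficient. Unrestricted autocorrelations fail it, but the memory parameter of a Gaussian ARFIMA$(0,d,0)$ process remains estimable without bias.
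\end{abstract}

\section{Introduction}

Time series models are commonly identified and fitted through sample autocorrelations, and these statistics are biased. Quenouille (1949) introduced what became the jackknife in order to reduce this bias, and Marriott and Pope (1954) and Kendall (1954) calculated its leading term. It is more severe under long memory (Hosking, 1996), for which analytic and bootstrap corrections were proposed by Lee and Ko (2009) and Grose {\it et al.} (2015).

Lana {\it et al.} (2018) incorporate the bias into a minimum distance estimator for ARMA and ARFIMA models. Their construction separates two difficulties. The first is the estimation of the mean, whose effect on the expected sample autocovariances is linear and can be calculated exactly. The second is the division by the sample variance. They handle it through the approximation $E(\hat\rho_k)\approx E(\hat\gamma_k)/E(\hat\gamma_0)$ and ask for something better. This second difficulty is present even when the mean is known.

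Exact results are available for neighbouring problems. Vogelsang and Yang (2016) invert the linear bias of the autocovariances; see Fioravanti and Jentsch (2026) for bias corrections on lattices. Olkin and Pratt (1958) give an unbiased estimator of a Gaussian correlation from independent pairs. Certain transforms, such as $\operatorname{artanh}\rho_k$, have elementary unbiased estimators (see Archakov, 2026), but transforming back restores the bias. Within the AR(1) model there are median-unbiased estimators (Hurwicz, 1950; Andrews, 1993; Zieli\'nski, 1999) and nearly mean-unbiased ones (M\"uller and Wang, 2019). We know of no earlier estimator of $\rho_k$ that is mean-unbiased for a single record with unknown variance and unrestricted spectrum.

The objective of this work is to decide which quantities can be freed of bias altogether. For zero-mean Gaussian processes we construct such an estimator of $\rho_k$, and we characterize all rational functions of the autocovariances that have one (Theorems 1 and 2). We then show that exact unbiasedness costs nothing to first order, under either short or long memory (Theorem 3). Finally, we determine what survives when the mean is an unknown constant (Theorem 4).

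Two familiar ideas are used. One is Laplace inversion, a classical route to unbiased estimators (Washio {\it et al.}, 1956), which we apply on a tube domain as in Vladimirov (2002). Here it yields only a generalized function of the data, which is not a statistic. The other is that filters with equal gain produce Gaussian processes with equal laws. This is the ambiguity of phase retrieval (Walther, 1963) and the basis of surrogate data (Theiler {\it et al.}, 1992). The new step is to use pairs of short filters, at a sequence of scales, to turn any tempered generalized function into a statistic with the same expectation.

Section 2 sets out the model. Section 3 treats the autocorrelation function, and Section 4 contains the general results. Section 5 deals with an unknown mean, and Section 6 concludes. The longer proofs are in the Appendices.

\section{Stationary Gaussian processes}

\subsection{Definition of the model}

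Let $\F$ be the set of even, nonnegative, integrable functions on $[-\pi,\pi]$ with positive integral. Until Section 5, $\{X_t\}$ is a real zero-mean stationary Gaussian process with an unknown spectral density $f\in\F$, and
\[
\gamma_k=\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega,\qquad \rho_k=\gamma_k/\gamma_0 .
\]
All stationary zero-mean Gaussian ARMA and ARFIMA processes are included.

For $z=(z_0,\dots,z_{n-1})'\in\mathbb C^n$, let $\Sigma(z)$ be the $n\times n$ matrix with entries $z_{|i-j|}$. Define
\[
\Gamma_n=\{\gamma\in\R^n:\Sigma(\gamma)\text{ is positive definite}\},\qquad \TT_n=\Gamma_n+i\R^n .
\]
The set $\Gamma_n$ is an open convex cone, and $\TT_n$ is the \emph{tube} over it. As $f$ ranges over $\F$, the vector $(\gamma_0,\dots,\gamma_{n-1})'$ ranges over exactly $\Gamma_n$, each point being attained by an AR$(n-1)$ process (Brockwell and Davis, 1991). We write $\ell(\gamma)$ for the smallest eigenvalue of $\Sigma(\gamma)$ and $e_1,e_2,\dots$ for the coordinate vectors. The letter $C$ denotes constants that may change from line to line.

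For $\xi\in\R^n$, define a matrix $M(\xi)$ and a vector $R(\xi)$ by the identities
\begin{equation}\label{eq:MR}
M(\xi)\gamma=\Sigma(\gamma)\xi,\qquad \gamma'R(\xi)=\tfrac12\,\xi'\Sigma(\gamma)\xi,\qquad \gamma\in\R^n .
\end{equation}
Then $M$ is linear in $\xi$, $M(e_1)$ is the identity, and the Jacobian matrix of $R$ is $M(\xi)'$. Also
\[
\sum_{j=0}^{n-1}R_j(\xi)\cos j\omega=\frac12\Big|\sum_{t=1}^n\xi_te^{it\omega}\Big|^2,
\]
so two coefficient vectors have the same value of $R$ precisely when they define filters with the same gain.

\subsection{Estimation in the model}

A Borel function $g:\R^T\to\R$ is an \emph{unbiased estimator} of $\psi:\Gamma_n\to\R$ if $g(X_1,\dots,X_T)$ is integrable, with expectation $\psi(\gamma_0,\dots,\gamma_{n-1})$, for every $f\in\F$. For $p\ge1$ we call $g$ \emph{$p$-tempered} if
\[
\int_{\R^T}|g(x)|^p(1+|x|)^{-N}dx<\infty\quad\text{for some }N,
\]
and \emph{tempered} if this holds with $p=1$. A $p$-tempered estimator is tempered and has a finite $p$th absolute moment for every $f$.

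The usual estimator of $\psi$ is the plug-in estimator $\psi(\hat\gamma)$, where $\hat\gamma_j=(T-j)^{-1}\sum_{t=1}^{T-j}X_tX_{t+j}$. The scale of its squared error is measured by
\[
V_T=\tfrac12\Var(\hat\gamma_0)=T^{-2}\sum_{s,t=1}^T\gamma_{s-t}^2 .
\]
We always have $V_T\ge\gamma_0^2/T$ and $V_T\to0$. If $f$ is square integrable, then $V_T=O(1/T)$. For an ARFIMA process with $1/4<d<1/2$, $V_T$ is of order $T^{4d-2}$.

\section{Removing the bias in the autocorrelation function}

Since $E(X_{k+1}\mid X_1)=\rho_kX_1$, the ratio $X_{k+1}/X_1$ would be unbiased if it had an expectation. It does not: its law is Cauchy, as Hurwicz (1950) noted for the autoregression. In this section we smooth its singularity without moving its centre.

\subsection{Two filters with the same gain}

Fix $m\ge1$ and $n\ge2m+1$. For $\epsilon\in\R^m$, put
\begin{equation}\label{eq:c}
c(\epsilon)=e_{m+1}+\sum_{l=1}^m\epsilon_l(e_{m+1+l}-e_{m+1-l})\in\R^n .
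\end{equation}
The squared gain of this filter is $1+4(\sum_l\epsilon_l\sin l\omega)^2$. Thus the filtered data move at first order in $\epsilon$, while their law moves only at second order.

\begin{lemma}\label{lem:filters}
(i) There are $\epsilon_0>0$ and a smooth map $b$, defined near the ball $\mathcal B=\{|\epsilon|\le\epsilon_0\}$, such that $M(b(\epsilon))$ is invertible and
\[
R(b(\epsilon))=R(c(\epsilon)),\qquad b(\epsilon)=e_1+O(|\epsilon|^2).
\]
(ii) Let $a\in(1/2,1)$, let $K\ge1$ be an integer, and let $v$ be a smooth real function near $\mathcal B$. Let $\kappa$ be a smooth real function supported in $\mathcal B$, with
\begin{equation}\label{eq:kappa}
\int\kappa(w)\,dw=1,\qquad \int\kappa(w)w^\alpha dw=0\quad(1\le|\alpha|<K).
\end{equation}
Suppose that $\lambda\ge1$, $\delta=\lambda^{-a}$, and that $H$ is a smooth function on $\R^n$ with $|\partial^\alpha H|\le A\lambda^{|\alpha|}$ on $b(\mathcal B)$ for $|\alpha|\le K$. Then
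\[
\Big|\int\kappa(w)\,v(\delta w)H(b(\delta w))\,dw-v(0)H(e_1)\Big|\le CA\lambda^{-(a-1/2)K},
\]
where $C$ does not depend on $H$, $A$ or $\lambda$.
\end{lemma}

\begin{proof}
We have $R(c(\epsilon))=R(e_1)+O(|\epsilon|^2)$, and the Jacobian of $R$ at $e_1$ is the identity. The inverse function theorem gives (i).

For (ii), set $\beta=a-1/2$. The first derivatives of $b$ vanish at $0$. Hence, for $w\in\mathcal B$ and $1\le|\alpha|\le K$,
\[
\lambda\,|\partial_w^\alpha[b(\delta w)]|\le C\lambda\delta^{\max(2,|\alpha|)}\le C\lambda^{-\beta|\alpha|},\qquad |\partial_w^\alpha[v(\delta w)]|\le C\lambda^{-\beta|\alpha|}.
\]
By the chain and product rules, the derivatives of order $K$ of $w\mapsto v(\delta w)H(b(\delta w))$ are at most $CA\lambda^{-\beta K}$. Apply Taylor's formula at $w=0$ and use \eqref{eq:kappa}.
\end{proof}

A kernel satisfying \eqref{eq:kappa} is obtained by multiplying a bump function by a suitable polynomial. For $m=1$, part (i) is the statement that
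\[
X_2+\epsilon(X_3-X_1)\quad\text{and}\quad X_1+\eta(X_1-X_3),\qquad \eta(1+\eta)=\epsilon^2,
\]
have the same variance for every $f$.

The lemma is used as follows. Take a function that oscillates on the scale $1/\lambda$, and average it over $|\epsilon|\lesssim\delta$, where $\delta^2\ll1/\lambda\ll\delta$. Along $c$ the oscillations cancel, whereas along $b$ the function hardly changes. Nevertheless the two averages have the same expectation.

\subsection{The estimator}

Let $k,m\ge1$ and $T\ge m+1+\max(m,k)$, and apply Lemma~\ref{lem:filters} with $n=T$. Define $v(\epsilon)\in\R^T$ by
\begin{equation}\label{eq:v}
M(b(\epsilon))'v(\epsilon)=M(c(\epsilon))'e_{m+1+k}.
\end{equation}
This map is smooth, and $v(0)=e_{k+1}$. Let $\chi$ be a smooth, even, compactly supported function on $\R$ that equals $1$ near $0$. Split $1/u$ into the pieces
\[
\nu_0(u)=\frac{1-\chi(u)}{u},\qquad \nu_j(u)=\frac{\chi(2^{j-1}u)-\chi(2^ju)}{u},\quad j\ge1 .
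\]
With $\delta_j=2^{-aj}$, define for $x\in\R^T$
\begin{align*}
I_j(x)&=x_{m+1+k}\int\kappa(w)\,\nu_j\big(c(\delta_jw)'x\big)\,dw,\\
J_j(x)&=\int\kappa(w)\,\big(v(\delta_jw)'x\big)\,\nu_j\big(b(\delta_jw)'x\big)\,dw-x_{k+1}\nu_j(x_1).
\end{align*}
The estimator is
\begin{equation}\label{eq:g}
g(x)=x_{k+1}\nu_0(x_1)+\sum_{j=1}^\infty\big[I_j(x)-J_j(x)\big].
\end{equation}

\begin{theorem}\label{thm:acf}
Let $k,m\ge1$, $T\ge m+1+\max(m,k)$ and $1\le p<1+m/2$. The constants $a$ and $K$ can be chosen so that \eqref{eq:g} converges almost everywhere and, for every zero-mean stationary Gaussian process with spectral density in $\F$,
\[
E|g(X_1,\dots,X_T)|^p<\infty,\qquad E\,g(X_1,\dots,X_T)=\rho_k .
\]
In particular, $\rho_k$ has an unbiased estimator when $T\ge k+2$, and one with finite variance when $T\ge\max(7,k+4)$. Proof in Appendix A.
\end{theorem}

\subsection{Two limitations of unbiased estimators}

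The next result shows that three is the least sample size for $\rho_1$. It also shows that no unbiased estimator can be confined to $[-1,1]$.

\begin{proposition}\label{prop:limits}
(i) There is no unbiased estimator of $\rho_1$ with $T\le2$.

(ii) For all $T$ and $k\ge1$, every unbiased estimator $g$ of $\rho_k$ has $\sup_{f\in\F}E(g^2)=\infty$. Proof in Appendix B.
\end{proposition}

\section{Unbiased estimators for functions of the autocovariances}

\subsection{Which functions can be estimated}

Let $\HH_n$ be the algebra of real functions on $\Gamma_n$ that have a holomorphic extension to $\TT_n$ satisfying, for some $C$ and $N$,
\begin{equation}\label{eq:growth}
|\psi(z)|\le C\big(1+|z|+1/\ell(\re z)\big)^N .
\end{equation}
The following theorem is the main result of this work.

\begin{theorem}\label{thm:main}
Consider the zero-mean Gaussian model with $f\in\F$, and let $\psi:\Gamma_n\to\R$.

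(i) If $\psi$ has an unbiased estimator at some sample size, then it extends holomorphically to $\TT_n$. If the estimator is tempered, then $\psi\in\HH_n$.

(ii) If $\psi\in\HH_n$ and $1\le p<\infty$, then $\psi$ has a $p$-tempered unbiased estimator at all sufficiently large sample sizes.

(iii) Let $\psi=P/Q$, where $P$ and $Q$ are real polynomials without a common factor and $Q$ has no zero in $\Gamma_n$. Then $\psi$ has an unbiased estimator at some sample size if and only if $Q$ has no zero in $\TT_n$. In that case $\psi\in\HH_n$. Proof in Appendix C.
\end{theorem}

The criterion is easy to check. If $B$ is a real matrix with independent columns and $z\in\TT_n$, then the complex symmetric matrix $B'\Sigma(z)B$ has a positive definite real part and is invertible. Every product of determinants of such matrices is therefore an admissible denominator. Cramer's rule gives the following.

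\begin{corollary}
In the zero-mean Gaussian model, each of these quantities has an unbiased estimator with finite variance for all sufficiently large $T$: an entry of $\Sigma(\gamma)^{-1}$ for a fixed $n$, a partial autocorrelation, a Yule--Walker coefficient or prediction error variance of a fixed order, and any polynomial in such quantities. No autoregressive model needs to hold.
\end{corollary}

Some natural quantities fail the criterion. At frequency $\omega$, the AR(1) model fitted by the Yule--Walker equations has spectral density
\[
\frac{\gamma_0(\gamma_0^2-\gamma_1^2)}{2\pi(\gamma_0^2-2\gamma_0\gamma_1\cos\omega+\gamma_1^2)} .
\]
For $0<\omega<\pi$ it has a pole at $(1,e^{i\omega})\in\TT_2$, so it has no unbiased estimator at any sample size. For $\omega=0$ or $\pi$ the denominator reduces to a multiple of $\gamma_0\mp\gamma_1$, and an unbiased estimator exists.

\subsection{Asymptotic behaviour}

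The estimators above use a window of fixed length. We now average one of them over time and over changes of phase.

Let $\psi\in\HH_n$, and let $g$ be a $2$-tempered unbiased estimator based on $n_0\ge n$ observations. Replacing $g(x)$ by $[g(x)+g(-x)]/2$, we may assume that $g$ is even. For a bounded transfer function $c$ with $c(-\omega)=\overline{c(\omega)}$, let $\{X_t^c\}$ be the filtered process and put $\mathbf X^c_t=(X^c_{t+1},\dots,X^c_{t+n_0})'$.

Set $L=\lfloor T^{1/3}\rfloor$. For $j=1,\dots,L$, let
\[
c_j(\omega)=\sum_{l=0}^{4L}\frac{(ij\sin\omega)^l}{l!},
\]
which is a finite approximation to the unit-gain filter $e^{ij\sin\omega}$. Let $b_j$ be the minimum-phase filter with the same gain as $c_j$. That is, $b_j(\omega)=\beta_j(e^{-i\omega})$, where $\beta_j$ is the real polynomial of degree at most $8L$ with no zeros in the open unit disc and with $\beta_j(0)>0$, and $|b_j|=|c_j|$. For $T$ large enough that $\mathcal I=\{8L,\dots,T-n_0-4L\}$ is not empty, define
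\begin{equation}\label{eq:eff}
\tilde\psi_T=\frac1{|\mathcal I|\,L}\sum_{t\in\mathcal I}\sum_{j=1}^L\Big[g(\mathbf X^{c_j}_t)-g(\mathbf X^{b_j}_t)+g(\mathbf X^1_t)\Big].
\end{equation}
This statistic depends only on $X_1,\dots,X_T$. The first two terms in the bracket have the same law, so $\tilde\psi_T$ is exactly unbiased.

\begin{theorem}\label{thm:eff}
Consider the zero-mean Gaussian model. Let $\psi\in\HH_n$, and write $\psi_j=\partial\psi/\partial\gamma_j$ at the true autocovariances.

(i) For every $f\in\F$, as $T\to\infty$,
\[
E\Big[\tilde\psi_T-\psi(\gamma)-\sum_{j=0}^{n-1}\psi_j(\hat\gamma_j-\gamma_j)\Big]^2=o(V_T).
\]
In particular, $\tilde\psi_T-\psi(\hat\gamma)=o_P(V_T^{1/2})$.

(ii) If $f$ is square integrable, then $\sqrt T(\tilde\psi_T-\psi(\gamma))\xrightarrow{\mathcal D}N(0,\sigma_\psi^2)$ and $T\Var(\tilde\psi_T)\to\sigma_\psi^2$, where
\[
\sigma_\psi^2=4\pi\int_{-\pi}^\pi\Big(\sum_j\psi_j\cos j\omega\Big)^2f(\omega)^2\,d\omega .
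\]

(iii) If $f$ is positive and continuous, every sequence of estimators $g_T$ that are unbiased for $\psi$ over $\F$ satisfies $\liminf T\Var(g_T)\ge\sigma_\psi^2$. Proof in Appendix D.
\end{theorem}

For $\psi=\rho_k$, the variance $\sigma_\psi^2$ is that of Bartlett's formula. Part (i) also covers ARFIMA processes with $1/4<d<1/2$, where the unbiased estimator has the same non-Gaussian limit as $\hat\gamma_k/\hat\gamma_0$.

\section{Processes with an unknown mean}

Suppose now that $\mu+X_t$ is observed, and that estimators must be unbiased for all $\mu\in\R$ and all $f\in\F$. Write $\mathbf 1=(1,\dots,1)'$ and $\Delta X_t=X_t-X_{t-1}$.

\begin{theorem}\label{thm:mean}
Let $n\ge2$ and $\psi\in\HH_n$. In the Gaussian model with an unknown constant mean, $\psi$ has an unbiased estimator at some sample size if and only if
\begin{equation}\label{eq:inv}
\psi(\gamma+\tau\mathbf 1)=\psi(\gamma)\quad\text{for all }\gamma\in\Gamma_n,\ \tau\ge0 .
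\end{equation}
In that case $\psi$ is a function in $\HH_{n-1}$ of the autocovariances of $\{\Delta X_t\}$, and Theorems \ref{thm:main} and \ref{thm:eff} apply to the differenced series. Proof in Appendix E.
\end{theorem}

An estimator that is unbiased for all $\mu$ is unbiased for $\mu=0$. Hence a rational function is estimable here exactly when it has no pole in $\TT_n$ and satisfies \eqref{eq:inv}.

For $k\ge1$, the autocorrelation $\rho_k$ violates \eqref{eq:inv}; compare Percival (1993) on the variance. Of the two difficulties described in Section 1, then, only the unknown mean is a real obstruction, and one restriction on the process can remove it. If $\gamma_q=0$ at a known lag $q\ge1$, as for a moving average of order less than $q$, then
\[
\rho_k=\frac{\gamma_k-\gamma_q}{\gamma_0-\gamma_q},
\]
and the right side meets both conditions. Likewise, the coefficient of a stationary AR(1) process equals $(\gamma_1-\gamma_2)/(\gamma_0-\gamma_1)$.

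The long memory model simulated by Lana {\it et al.} (2018), fractional noise around a linear trend, is covered by the case $r=2$ of the next result. For $d\ge1/2$, the ARFIMA$(0,d,0)$ model is understood to mean that the $r$th differences are stationary ARFIMA$(0,d-r,0)$.

\begin{corollary}
Fix an integer $r\ge1$. Suppose that a Gaussian ARFIMA$(0,d,0)$ process with unknown innovation variance is observed around an unknown polynomial trend of degree less than $r$. For all sufficiently large $T$ there is an estimator of $d$ that is exactly unbiased, with finite variance, for every $d<r+1/2$. It is consistent throughout this range, and asymptotically normal at the rate $\sqrt T$ when $d<r+1/4$.
\end{corollary}

\begin{proof}
The $r$th differences have mean zero and spectral density proportional to $|1-e^{i\omega}|^{-2(d-r)}$. Their first autocorrelation is $(d-r)/(1-d+r)$. In terms of their autocovariances, $d=r+\gamma_1/(\gamma_0+\gamma_1)$, which belongs to $\HH_2$. Apply Theorem~\ref{thm:eff}. The spectral density is square integrable when $d<r+1/4$.
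\end{proof}

This is an exactly unbiased version of the lag-one moment estimator of Andel (1986), applied to the differences.

\section{Concluding remarks}

For a zero-mean stationary Gaussian process with a spectral density, the bias of the sample autocorrelation can be removed exactly, without a parametric model and without a first-order loss of precision. The same holds for every rational function of finitely many autocovariances that has no pole in the tube, and for no other rational function. An unknown constant mean adds the single condition \eqref{eq:inv}.

These results have limits. Gaussianity is essential to the proofs. The optimality in Theorem~\ref{thm:eff} refers to the unrestricted model and does not imply efficiency within an ARFIMA submodel. The sample size in Theorem~\ref{thm:main} is not explicit. The estimators are unbiased at every scale of the data, but we have not made them scale invariant, and we have not studied them numerically. Proposition~\ref{prop:limits} shows that exact unbiasedness has a price at any fixed sample size. Choosing the kernels so that this price is small over a given range of spectra is a natural next problem.

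\appendix

\section{Proof of Theorem \ref{thm:acf}}

Choose $\theta$ with $2(p-1)<\theta<\min(m,2p-1)$. Then choose $a\in(1/2,1)$ with $\theta(1-a)>p-1$, and $K$ with $(a-1/2)K>1$. Write $X=(X_1,\dots,X_T)'$, $\lambda=2^j$ and $\delta=\lambda^{-a}$. For $j\ge1$ we have $\nu_j(u)=\lambda\nu(\lambda u)$, where $\nu(u)=[\chi(u/2)-\chi(u)]/u$ is smooth, odd and compactly supported.

\medskip\noindent\textbf{Part 1: the terms $J_j$.} Apply Lemma~\ref{lem:filters}(ii) to each coordinate $v_i$ of $v$, with $H(\xi)=x_i\nu_j(\xi'x)$ and $A=C\lambda(1+|x|)^{K+1}$. Summing over $i$ gives
\[
|J_j(x)|\le C\lambda^{1-(a-1/2)K}(1+|x|)^{K+1}.
\]
Thus the $L^p$ norms of $J_j(X)$ are summable.

\medskip\noindent\textbf{Part 2: the terms $I_j$.} Put $y=x_{m+1}$ and $D=(x_{m+1+l}-x_{m+1-l})_{l=1}^m$, so that $c(\delta w)'x=y+\delta w'D$. For $D\ne0$,
\[
I_j(x)=x_{m+1+k}\,(\nu_j*\kappa_D)(y),
\]
where $\kappa_D$ is the density of the image of $\kappa(w)\,dw$ under $w\mapsto-\delta w'D$. This is a one-dimensional marginal of $\kappa$ rescaled by $\delta|D|$. Uniformly in the direction of $D$, its Lebesgue norms satisfy
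\[
\|\kappa_D\|_1\le C,\qquad \|d\kappa_D/dy\|_p\le C(\delta|D|)^{1/p-2}.
\]
Since $\nu$ is odd, it has a compactly supported primitive. Hence $\nu_j$ has a primitive with $L^1$ norm $C/\lambda$, while $\|\nu_j\|_p^p=C\lambda^{p-1}$. Young's inequality, used both directly and after an integration by parts, gives
\[
\int|(\nu_j*\kappa_D)(y)|^pdy\le C\lambda^{p-1}\min\{1,(\lambda\delta|D|)^{1-2p}\}\le C\lambda^{p-1-\theta(1-a)}|D|^{-\theta}.
\]
Complete $(y,D)$ to linear coordinates $(y,D,x^*)$ on $\R^T$. The density of $X$, multiplied by $|x_{m+1+k}|^p$, is at most $C\exp\{-(|D|^2+|x^*|^2)/C\}$. Because $\theta<m$, integration yields
\[
E|I_j(X)|^p\le C\lambda^{p-1-\theta(1-a)}.
\]
So the $L^p$ norms of $I_j(X)$ are also summable. The series \eqref{eq:g} therefore converges in $L^p$ for every $f$, and absolutely at Lebesgue almost every $x$. Set $g=0$ at the other points.

\medskip\noindent\textbf{Part 3: the expectation.} For a centred Gaussian pair $(U,W)$ with $\Var U>0$,
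\[
E[W\nu_j(U)]=\frac{\Cov(U,W)}{\Var U}\,E[U\nu_j(U)].
\]
By Lemma~\ref{lem:filters}(i), $\Var(c(\epsilon)'X)=\Var(b(\epsilon)'X)$. By \eqref{eq:MR} and \eqref{eq:v},
\[
\Cov(c(\epsilon)'X,X_{m+1+k})=\Cov(b(\epsilon)'X,v(\epsilon)'X).
\]
Hence $I_j(X)$ has the same expectation as the integral in $J_j(X)$, and
\[
E[I_j(X)-J_j(X)]=E[X_{k+1}\nu_j(X_1)]=\rho_kE[X_1\nu_j(X_1)].
\]
The series \eqref{eq:g} truncated at index $j$ thus has expectation $\rho_kE[1-\chi(2^jX_1)]$, which tends to $\rho_k$. \hfill$\square$

\section{Proof of Proposition \ref{prop:limits}}

\textbf{Item i.} It suffices to treat $T=2$. The variables $U=(X_1+X_2)/2$ and $W=(X_1-X_2)/2$ are independent, their variances $s,t>0$ are arbitrary, and $s/(s+t)=(1+\rho_1)/2$. Suppose that $E\,g=s/(s+t)$. Averaging over signs, we may assume that $g$ is a function of the complete statistic $(U^2,W^2)$. Differentiation of the Gaussian density gives
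\[
E[(U^2-W^2)g]=(s+2s^2\partial_s-t-2t^2\partial_t)\frac{s}{s+t}=s=E(U^2).
\]
By completeness, $g=U^2/(U^2-W^2)$ almost everywhere. This function is not integrable.

\medskip\noindent\textbf{Item ii.} Let $U\sim N(0,s)$, $W=(W_1,W_2)\sim N(0,tI_2)$ and a standard Gaussian white noise $\{Z_j\}$ be independent. For $\varepsilon>0$, put
\[
X_j=U+W_1\cos\frac{\pi j}{2k}+W_2\sin\frac{\pi j}{2k}+\varepsilon Z_j .
\]
Every finite stretch has a positive definite Toeplitz covariance matrix, so its law occurs in the model. Here $\rho_k=s/(s+t+\varepsilon^2)$. The function $g_\varepsilon(U,W)=E(g\mid U,W)$ does not depend on $(s,t)$.

If $\sup_fE(g^2)<\infty$, the $g_\varepsilon$ are bounded in $L^2(N(0,I_3))$. They then have a weak limit $g_0$ along a sequence $\varepsilon\to0$. For $0<s,t<2$ the likelihood ratio with respect to $N(0,I_3)$ is square integrable, so $E\,g_0=s/(s+t)$.

Now let $Y=|W|^2/U^2$ and $g^*=(1-Y)^{-1/2}\mathbb I\{Y<1\}$. With $\beta=s/t$ we have $P(Y>y)=(1+\beta y)^{-1/2}$, and therefore
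\[
E\,g^*=\frac\beta2\int_0^1\frac{dy}{(1-y)^{1/2}(1+\beta y)^{3/2}}=\frac{\beta}{1+\beta}=\frac s{s+t}.
\]
Completeness gives $g^*=E(g_0\mid U^2,|W|^2)$. At $s=t=1$ the right side is square integrable and the left side is not, a contradiction. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

We begin with two lemmas. Let $\varphi_\gamma$ be the $N(0,\Sigma(\gamma))$ density on $\R^n$, so that its Fourier transform is $\hat\varphi_\gamma(\xi)=e^{-\gamma'R(\xi)}$. We use the division theorem of H\"ormander (1958): if $J$ is a nonzero polynomial on $\R^n$, every tempered distribution equals $J$ times some tempered distribution.

\begin{lemma}\label{lem:rep}
If $\psi\in\HH_n$, there is a real tempered distribution $h$ on $\R^n$ such that $\psi(\gamma)=\langle h,\varphi_\gamma\rangle$ for all $\gamma\in\Gamma_n$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the space of functions $\gamma\mapsto\langle w,\hat\varphi_\gamma\rangle$ on $\Gamma_n$, where $w$ is a tempered distribution. It suffices to show that $\psi\in\mathcal A$, since we can then take $h=\re\hat w$.

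First, $\mathcal A$ is closed under multiplication by polynomials. The polynomial $J(\xi)=\det M(\xi)$ is nonzero, because $J(e_1)=1$. From $\nabla\hat\varphi_\gamma=-M(\xi)\gamma\,\hat\varphi_\gamma$ and Cramer's rule,
\[
J\,\gamma_j\,\hat\varphi_\gamma=\mathcal D_j\hat\varphi_\gamma,
\]
where $\mathcal D_j$ is a differential operator in $\xi$ with polynomial coefficients that does not involve $\gamma$. Writing $w=Jw_1$, we obtain $\gamma_j\langle w,\hat\varphi_\gamma\rangle=\langle w_1,\mathcal D_j\hat\varphi_\gamma\rangle$, which lies in $\mathcal A$.

Next, take $N$ in \eqref{eq:growth} to be a nonnegative integer, and put
\[
\Pi(z)=(1+z_0)\prod_{j=1}^{n-1}(1+z_0+z_j),\qquad G=\psi/\Pi^{N+n+1}.
\]
It remains to prove that $G\in\mathcal A$. The forms $z_0$ and $z_0+z_j$ have positive real parts on $\TT_n$, so $|\Pi(z)|\ge(1+|z|)/C$ there. Consequently
\[
|G(z)|\le C(1+|z|)^{-n-1}(1+1/\ell(\re z))^N.
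\]
For $r\in\R^n$, define
\[
u(r)=(2\pi)^{-n}\int_{\R^n}G(\gamma+iy)\,e^{(\gamma+iy)'r}dy .
\]
By Cauchy's theorem, applied in one variable at a time, this does not depend on $\gamma\in\Gamma_n$. It satisfies $|u(r)|\le C(1+1/\ell(\gamma))^Ne^{\gamma'r}$. The choice $\gamma=e_1/(1+|r|)$ shows that $u$ has polynomial growth. If $\gamma'r<0$ for some $\gamma\in\Gamma_n$, then replacing $\gamma$ by large multiples shows that $u(r)=0$.

For every other $r$, the polynomial $\sum_jr_j\cos j\omega$ is nonnegative. By the Fej\'er--Riesz theorem, $r=R(\xi)$ for some $\xi\in\R^n$. Choose $\xi(r)$ measurably, for example as the lexicographically smallest point of this compact fibre. We have $|\xi(r)|^2=2r_0$ and $|r|\le C|\xi(r)|^2$. Thus $u(r)e^{-\gamma'r}$ is integrable for $\gamma\in\Gamma_n$, and Fourier inversion gives
\[
G(\gamma)=\int u(r)e^{-\gamma'r}dr=\int_{R(\R^n)}u(r)\,\hat\varphi_\gamma(\xi(r))\,dr .
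\]
The image of $u(r)\,dr$ under $r\mapsto\xi(r)$ is a tempered measure, so $G\in\mathcal A$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $h$ be a real tempered distribution on $\R^n$ and let $1\le p<\infty$. For some $T$ there is a $p$-tempered unbiased estimator of $\gamma\mapsto\langle h,\varphi_\gamma\rangle$.
\end{lemma}

\begin{proof}
For a Schwartz function $\zeta$, write $\zeta_\lambda(y)=\lambda^n\zeta(\lambda y)$. Since $h$ is bounded by a Schwartz seminorm, there is an integer $s\ge1$, depending only on $h$, such that
\[
|(h*\zeta_\lambda)(y)|\le C_\zeta\lambda^s(1+|y|)^s\quad\text{for all }\zeta\text{ and all }\lambda\ge1.
\]
Fix a real $\zeta$ with $\hat\zeta=1$ near $0$. Put $h_0=h*\zeta$ and $h_j=h*(\zeta_{2^j}-\zeta_{2^{j-1}})$, so that $\sum_{j\ge0}h_j=h$ as tempered distributions. Let $\mathcal L$ be the Laplacian on $\R^n$. The Fourier transform of $\zeta-\zeta_{1/2}$ vanishes near $0$, so this function is $\mathcal L^{2s}$ of a Schwartz function. For $j\ge1$ and $\lambda=2^j$, it follows that
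\begin{equation}\label{eq:LP}
|\partial^\alpha h_j(y)|\le C_\alpha\lambda^{s+|\alpha|}(1+|y|)^s,\qquad h_j=\mathcal L^{2s}H_j,\qquad |H_j(y)|\le C\lambda^{-3s}(1+|y|)^s,
\end{equation}
with $H_j$ smooth.

Choose $m$ with $m-n+1>4sp$, and set $T=n(2m+1)$. Arrange $x\in\R^T$, column after column, as an $n\times(2m+1)$ matrix $\mathbf x$. Take $c$, $b$ and $\kappa$ from Lemma~\ref{lem:filters} in dimension $2m+1$, with $a=2/3$ and $K>6s$. With $\delta=\lambda^{-2/3}$, define
\[
I_j(x)=\int\kappa(w)h_j(\mathbf x\,c(\delta w))\,dw,\qquad J_j(x)=\int\kappa(w)h_j(\mathbf x\,b(\delta w))\,dw-h_j(\mathbf xe_1),
\]
and
\[
g(x)=h_0(\mathbf xe_1)+\sum_{j\ge1}[I_j(x)-J_j(x)].
\]
Lemma~\ref{lem:filters}(ii), with $v=1$ and $H(\xi)=h_j(\mathbf x\xi)$, gives
\begin{equation}\label{eq:Jb}
|J_j(x)|\le C\lambda^{s-K/6}(1+|x|)^{s+K}.
\end{equation}

To bound $I_j$, write $\mathbf x\,c(\epsilon)=\mathbf xe_{m+1}+B\epsilon$, where the $n\times m$ matrix $B$ has columns $\mathbf x(e_{m+1+l}-e_{m+1-l})$. The linear map $x\mapsto B$ is onto, so $B$ has rank $n$ almost everywhere. The vectors $q_i=B'(BB')^{-1}e_i$ satisfy $Bq_i=e_i$. For any smooth $F$, therefore,
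\[
(\partial_iF)(\mathbf x\,c(\delta w))=\delta^{-1}q_i'\nabla_w[F(\mathbf x\,c(\delta w))].
\]
Put $\tau(x)=\sum_i|q_i|^2=\tr(BB')^{-1}$. Using \eqref{eq:LP} and integrating by parts $4s$ times in $w$, we get
\begin{equation}\label{eq:Ib}
|I_j(x)|\le C\lambda^{-3s}\delta^{-4s}\tau(x)^{2s}(1+|x|)^s=C\lambda^{-s/3}\tau(x)^{2s}(1+|x|)^s .
\end{equation}
Now $\tau=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ of $B$ to the span of the other rows. When those rows are fixed and independent, $d_i$ is the length of a projection onto a space of dimension $m-n+1>4sp$. Hence $\tau^{2sp}$ is integrable on bounded sets. Being homogeneous, it is also integrable against $(1+|x|)^{-N}$ for large $N$. By \eqref{eq:Jb} and \eqref{eq:Ib}, the series for $g$ converges absolutely almost everywhere and is dominated by a $p$-tempered function.

Finally, let $\mathbf X$ be the matrix formed from the data. For $\xi\in\R^{2m+1}$, the vector $\mathbf X\xi$ consists of $n$ consecutive values of the Gaussian process $\sum_l\xi_lX_{t+n(l-1)}$. The spectral density of that process is $|\sum_l\xi_le^{inl\omega}|^2f(\omega)$, which depends on $\xi$ only through $R(\xi)$. Thus $\mathbf Xc(\epsilon)$ and $\mathbf Xb(\epsilon)$ have the same law, and
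\[
E(I_j-J_j)=E\,h_j(\mathbf Xe_1)=\langle h_j,\varphi_\gamma\rangle.
\]
By dominated convergence, $E\,g=\sum_{j\ge0}\langle h_j,\varphi_\gamma\rangle=\langle h,\varphi_\gamma\rangle$.
\end{proof}

We can now prove the theorem.

\medskip\noindent\textbf{Item i.} Let $g$ be unbiased at sample size $T$. By ignoring extra observations we may assume $T\ge n$. For $z\in\TT_T$, write $\Sigma=\Sigma(z)$ and $\ell=\ell(\re z)$. Every complex vector $v$ satisfies $\re(v^*\Sigma v)\ge\ell|v|^2$, so $|\det\Sigma|\ge\ell^T$. Taking $v=\Sigma^{-1}x$ for real $x$ gives
\[
\re(x'\Sigma^{-1}x)\ge\ell\,|x|^2/\|\Sigma\|^2 .
\]
The model contains white noise of every variance, so $g$ is integrable against $e^{-\varepsilon|x|^2}$ for every $\varepsilon>0$. Therefore
\[
F(z)=(2\pi)^{-T/2}(\det\Sigma(z))^{-1/2}\int g(x)\,e^{-x'\Sigma(z)^{-1}x/2}dx
\]
is holomorphic on the convex set $\TT_T$, where the square root is taken positive on $\Gamma_T$. On $\Gamma_T$ it equals $\psi(\gamma_0,\dots,\gamma_{n-1})$. Its derivatives in $z_n,\dots,z_{T-1}$ vanish there, and hence on all of $\TT_T$. The projection $\TT_T\to\TT_n$ is onto and has convex fibres, so $F$ defines a holomorphic extension of $\psi$.

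If $g$ is tempered, the inequalities above show that $F$ satisfies \eqref{eq:growth} on $\TT_T$. Given $\gamma+iy\in\TT_n$, extend $\gamma-\frac12\ell(\gamma)e_1$ to a point of $\Gamma_T$, add $\frac12\ell(\gamma)e_1$ back, and pad $y$ with zeros. The resulting point has norm at most $C|\gamma+iy|$, and its value of $\ell$ is at least $\ell(\gamma)/2$. Thus $\psi\in\HH_n$.

\medskip\noindent\textbf{Item ii.} Combine Lemmas \ref{lem:rep} and \ref{lem:reg}, and ignore any further observations.

\medskip\noindent\textbf{Item iii.} If there is an unbiased estimator, item (i) gives a holomorphic $F$ with $QF=P$ on $\TT_n$. Suppose that $Q$ vanishes at a point of $\TT_n$. Then $P$ vanishes on a nonempty open part of the zero set of some irreducible complex factor of $Q$, so that factor divides $P$. This contradicts the absence of a common factor.

Conversely, suppose that $Q$ has degree $q$ and no zero in $\TT_n$. Fix a unit vector $v$ at which the leading homogeneous part $Q_q$ is nonzero. For $z\in\TT_n$, write
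\[
Q(z+tv)=Q_q(v)\prod_{i=1}^q(t-t_i).
\]
The ball of radius $\ell(\re z)/C$ about $z$ lies in $\TT_n$, so $|t_i|\ge\ell(\re z)/C$ for each $i$. Hence $|Q(z)|\ge\ell(\re z)^q/C$. Thus $\psi\in\HH_n$, and item (ii) applies. \hfill$\square$

\section{Proof of Theorem \ref{thm:eff}}

Fix $f\in\F$; constants may depend on it. Let $S=|\mathcal I|=T-O(L)$, and let $\Sigma$ be the covariance matrix of $\mathbf X_t^1$. Write
\[
u_j(\omega)=e^{ij\sin\omega},\qquad A^cg=S^{-1}\sum_{t\in\mathcal I}g(\mathbf X_t^c).
\]

\medskip\noindent\textbf{Part 1: two preliminary bounds.} For $1\le j\le L$,
\[
\|c_j-u_j\|_\infty\le\sum_{l>4L}L^l/l!\le e^{-4L}e^{eL}\le e^{-L}.
\]
The trigonometric polynomial $|c_j|^2-1$ has degree at most $8L$ and supremum at most $3e^{-L}$. Its Wiener norm, the sum of the moduli of its Fourier coefficients, is thus at most $3(16L+1)e^{-L}$. This norm is submultiplicative, so the Fourier coefficients $\alpha_l$ of $\log|c_j|^2$ satisfy $\sum_l|\alpha_l|\to0$, uniformly in $j$. The minimum-phase factor is $b_j=\exp(\alpha_0/2+\sum_{l\ge1}\alpha_le^{-il\omega})$. We conclude that
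\begin{equation}\label{eq:eta}
\eta_T=\max_{j\le L}\big(\|c_j-u_j\|_\infty+\|b_j-1\|_\infty\big)\to0 .
\end{equation}

Next, let $\mathcal K(\omega)=|S^{-1}\sum_{t\in\mathcal I}e^{it\omega}|^2$, and write $\hat q(h)=\int e^{ih\omega}q(\omega)\,d\omega$. Since $\mathcal K\ge0$, every complex function $q$ with $|q|\le f$ satisfies, for large $T$,
\begin{equation}\label{eq:maj}
S^{-2}\sum_{s,t\in\mathcal I}|\hat q(s-t)|^2=\iint\mathcal K(\omega-\omega')q(\omega)\overline{q(\omega')}\,d\omega\,d\omega'\le V_S\le4V_T .
\end{equation}
Up to a constant factor, this applies to the cross-covariances, at any fixed offset, of two processes obtained from $\{X_t\}$ by uniformly bounded filters. By Wick's formula, the same bound gives $\Var(\hat\gamma_j)\le CV_T$ for fixed $j$.

\medskip\noindent\textbf{Part 2: reduction to polynomials.} Let $\|\cdot\|_*$ be the norm of $L^2(N(0,2\Sigma))$. For any even $g$ with $\|g\|_*<\infty$, unbiased or not, define $\tilde\psi_T(g)$ by \eqref{eq:eff}. Let $g=g_0+g_2+g_4+\cdots$ be its Hermite expansion under $N(0,\Sigma)$, and write
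\[
g_2(x)=\sum_{k,l=1}^{n_0}a_{kl}(g)(x_kx_l-\gamma_{k-l}),\qquad a_{kl}=a_{lk}.
\]
We will show that the remainder
\[
\mathcal R_T(g)=\tilde\psi_T(g)-E\tilde\psi_T(g)-\sum_{k,l}a_{kl}(g)(\hat\gamma_{|k-l|}-\gamma_{k-l})
\]
satisfies
\begin{equation}\label{eq:goal}
E\,\mathcal R_T(g)^2=o(V_T).
\end{equation}

For large $T$, each $c\in\{1,c_j,b_j\}$ has $1/2\le|c|^2\le2$. The covariance matrix of $\mathbf X^c_t$ then lies between $\Sigma/2$ and $2\Sigma$, so $E\,g(\mathbf X_t^c)^2\le C\|g\|_*^2$.

If $Z$ and $Z^*$ are jointly Gaussian standard vectors with cross-covariance $B$, conditional expectation acts on the $r$th Hermite space with norm at most $\|B\|^r$ (compare Arcones, 1994, Lemma 1). An even function has no component with $r=1$. After standardizing, we obtain
\[
|\Cov(g(\mathbf X_s^c),g(\mathbf X_t^c))|\le C\|g\|_*^2\,\|\Cov(\mathbf X^c_s,\mathbf X^c_t)\|^2 .
\]
By \eqref{eq:maj}, $\Var(A^cg)\le C\|g\|_*^2V_T$. Also $|a_{kl}(g)|\le C\|g\|_*$, so
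\[
E\,\mathcal R_T(g)^2\le C\|g\|_*^2V_T.
\]
The map $\mathcal R_T$ is linear, and even polynomials are dense among even functions for $\|\cdot\|_*$. It therefore suffices to prove \eqref{eq:goal} for a fixed even polynomial $g$, which we do in Parts 3 to 5.

\medskip\noindent\textbf{Part 3: passage to unit-gain filters.} Put $d_j=(c_j-u_j)/\eta_T$, so that $|d_j|\le1$. The difference $g(\mathbf X_t^{c_j})-g(\mathbf X_t^{u_j})$ is a sum of boundedly many monomials of even degree in $(\mathbf X_t^{u_j},\mathbf X_t^{d_j})$, with coefficients $O(\eta_T)$.

Apply Wick's formula to the covariance of two such monomials at times $s$ and $t$. Each term contains a positive and even number of pairs joining the two monomials, and hence at least two. By \eqref{eq:maj},
\[
\Var(A^{c_j}g-A^{u_j}g)\le C\eta_T^2V_T .
\]
The same argument applies to $A^{b_j}g-A^1g$. By \eqref{eq:eta}, $\tilde\psi_T(g)$ differs from $L^{-1}\sum_jA^{u_j}g$ by a variable with variance $o(V_T)$.

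\medskip\noindent\textbf{Part 4: Hermite components of order $r\ge4$.} For $j\in\mathbb Z$, let $\varepsilon_j=\sup_h|\widehat{u_jf}(h)|$. Then $\varepsilon_j\to0$ as $|j|\to\infty$. To see this, apply van der Corput's second derivative test away from the zeros of $\sin\omega$. It shows that $\int e^{i(h\omega+j\sin\omega)}d\omega\to0$ uniformly in $h$. The claim follows when $f$ is a trigonometric polynomial, and then in general by approximation in $L^1$.

Each $\mathbf X_t^{u_j}$ has law $N(0,\Sigma)$. So the covariance of $g_r(\mathbf X_s^{u_j})$ and $g_r(\mathbf X_t^{u_{j'}})$ is a fixed homogeneous polynomial of degree $r$ in the numbers $\widehat{u_{j-j'}f}(s-t+l)$, $|l|<n_0$. For $r\ge4$, its modulus is at most
\[
C\varepsilon_{j-j'}^2\sum_{|l|<n_0}\big|\widehat{u_{j-j'}f}(s-t+l)\big|^2 .
\]
By \eqref{eq:maj},
\[
\Var\Big(L^{-1}\sum_jA^{u_j}g_r\Big)\le CV_T\,L^{-2}\sum_{j,j'=1}^L\varepsilon_{j-j'}^2=o(V_T).
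\]

\medskip\noindent\textbf{Part 5: the component of order two.} The variable
\[
S^{-1}\sum_{t\in\mathcal I}\big(X^{u_j}_{t+k}X^{u_j}_{t+l}-X_{t+k}X_{t+l}\big)
\]
has mean zero. By the spectral representation, its variance is at most
\[
2\iint|u_j(\omega)u_j(\omega')-1|^2\,\mathcal K(\omega+\omega')f(\omega)f(\omega')\,d\omega\,d\omega'\le\frac{8L^2\gamma_0^2}{S^2}.
\]
Here we used $|u_j(\omega)u_j(\omega')-1|\le2L|\sin\frac{\omega+\omega'}2|$ and $\mathcal K(x)\sin^2(x/2)\le S^{-2}$. Moreover, $S^{-1}\sum_{t\in\mathcal I}X_{t+k}X_{t+l}$ differs from $\hat\gamma_{|k-l|}$ by $O(L/T)$ in $L^2$. Since $L^2/T^2=o(1/T)=o(V_T)$, this proves \eqref{eq:goal}.

\medskip\noindent\textbf{Part 6: the three assertions.} Return to the unbiased $g$. The score of $N(0,\Sigma(\gamma))$ with respect to $\gamma_j$ is a centred quadratic form $s_j$, so it lies in the second Hermite space. Differentiating $E\,g=\psi$ gives
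\[
\psi_j=E(g\,s_j)=E(g_2\,s_j)=\sum_{|k-l|=j}a_{kl}(g),
\]
where $\psi_j=0$ for $j\ge n$. Thus \eqref{eq:goal} is the first assertion of (i). The second follows from Taylor's formula and $\hat\gamma-\gamma=O_P(V_T^{1/2})$.

If $f$ is square integrable, then $\sum_h\gamma_h^2<\infty$ and $V_T=O(1/T)$. By the theorem of Breuer and Major (1983), in the vector form of Arcones (1994), $\sqrt T\sum_j\psi_j(\hat\gamma_j-\gamma_j)$ is asymptotically normal. Its variance tends to $\sigma_\psi^2$ by the formulas of Wick and Parseval. Together with (i), this proves (ii).

For (iii), we may assume $\sigma_\psi^2>0$. Put $\dot\psi(\omega)=\sum_j\psi_j\cos j\omega$, and consider the spectral densities $f+\tau\dot\psi f^2$ for $\tau$ near $0$. At $\tau=0$, the derivative of $\psi$ along this family is $\sigma_\psi^2/(4\pi)$. Let $\Sigma_T[q]$ denote the Toeplitz matrix with entries $\hat q(s-t)$. The trace formula for products of Toeplitz matrices and their inverses (Gray, 2006) extends to continuous symbols by uniform approximation. It shows that the Fisher information $\mathcal J_T$ satisfies
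\[
\frac{\mathcal J_T}{T}=\frac1{2T}\tr\Big[\big(\Sigma_T[f]^{-1}\Sigma_T[\dot\psi f^2]\big)^2\Big]\to\frac1{4\pi}\int\dot\psi^2f^2=\frac{\sigma_\psi^2}{16\pi^2}.
\]
The likelihood ratio is differentiable in $L^2$, so the Cram\'er--Rao inequality applies to every unbiased estimator with finite variance. It gives $\liminf T\Var(g_T)\ge\sigma_\psi^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:mean}}

Let $g$ be unbiased for all $(\mu,f)$ at a sample size $T\ge n$, and let $\gamma\in\Gamma_T$ and $\tau>0$. The law $N(0,\Sigma(\gamma)+\tau\mathbf 1\mathbf 1')$ occurs in the model with $\mu=0$. Under it, $g$ is therefore integrable with expectation $\psi(\gamma+\tau\mathbf 1)$. The same law is the mixture of the laws $N(\mu\mathbf 1,\Sigma(\gamma))$ over $\mu\sim N(0,\tau)$. By Fubini's theorem the expectation is also $\psi(\gamma)$, which proves \eqref{eq:inv}.

Conversely, assume \eqref{eq:inv}. The autocovariances of $\{\Delta X_t\}$ are
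\[
(D\gamma)_j=2\gamma_j-\gamma_{j+1}-\gamma_{|j-1|},\qquad 0\le j\le n-2 .
\]
The linear map $D$ is onto, its kernel is spanned by $\mathbf 1$, and it sends $\TT_n$ into $\TT_{n-1}$. The derivative of $\psi$ in the direction $\mathbf 1$ vanishes on $\Gamma_n$, and hence on $\TT_n$. The fibres of $D$ in $\TT_n$ are convex, so $\psi=\psi^\Delta\circ D$ for a function $\psi^\Delta$ that is holomorphic on $D\TT_n$.

It remains to lift the points of $\TT_{n-1}$ with polynomial bounds. Let $z\in\TT_{n-1}$, and put $\ell=\ell(\re z)$ and $B=1+|z|+1/\ell$. Let $z^0$ be the solution of $Dz^0=z$ whose first coordinate is zero. Then $\|\Sigma(\re z^0)\|\le CB$.

A linear form whose coefficients sum to zero is a linear form in the differences. Hence there is $c_0>0$, depending only on $n$, such that $y'\Sigma(\re z^0)y\ge c_0\ell|y|^2$ whenever $y'\mathbf 1=0$. For $x=y+t\mathbf 1$ with $y'\mathbf 1=0$ and $\tau\ge0$, it follows that
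\[
x'\Sigma(\re z^0+\tau\mathbf 1)x\ge c_0\ell|y|^2-CB|y||t|+(\tau-CB)t^2\ge\tfrac12c_0\ell|y|^2+(\tau-C_1B^3)t^2
\]
for a constant $C_1$. Take $\tau=C_1B^3+1$. The point $z^0+\tau\mathbf 1$ then lies in $\TT_n$ and is mapped to $z$. Its norm is at most $CB^3$, and its value of $\ell$ is at least $1/(CB)$. Hence $D\TT_n=\TT_{n-1}$ and $\psi^\Delta\in\HH_{n-1}$.

The differenced observations have mean zero and spectral density $|1-e^{i\omega}|^2f\in\F$. Theorems \ref{thm:main} and \ref{thm:eff} therefore apply to them. \hfill$\square$

\section*{References}

\begingroup
\small
\leftskip 0.2in
\parindent -0.2in
\parskip 2pt

\noindent\hspace*{-0.2in}Andel, J. (1986). Long memory time series models. {\it Kybernetika} 22, 105--123.

Andrews, D. W. K. (1993). Exactly median-unbiased estimation of first order autoregressive/unit root models. {\it Econometrica} 61, 139--165.

Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.

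Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. {\it The Annals of Probability} 22, 2242--2274.

Breuer, P. \& Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. {\it Journal of Multivariate Analysis} 13, 425--441.

Brockwell, P. J. \& Davis, R. A. (1991). {\it Time Series: Theory and Methods}, 2nd ed. New York: Springer.

Fioravanti, A. \& Jentsch, C. (2026). Nonparametric covariance estimation with bias correction for spatial lattice processes. arXiv:2610.11860.

Gray, R. M. (2006). Toeplitz and circulant matrices: a review. {\it Foundations and Trends in Communications and Information Theory} 2, 155--239.

Grose, S. D., Martin, G. M. \& Poskitt, D. S. (2015). Bias correction of persistence measures in fractionally integrated models. {\it Journal of Time Series Analysis} 36, 721--740.

H\"ormander, L. (1958). On the division of distributions by polynomials. {\it Arkiv f\"or Matematik} 3, 555--568.

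Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. {\it Journal of Econometrics} 73, 261--284.

Hurwicz, L. (1950). Least-squares bias in time series. In T. C. Koopmans (ed.), {\it Statistical Inference in Dynamic Economic Models}. New York: Wiley.

Kendall, M. G. (1954). Note on bias in the estimation of autocorrelation. {\it Biometrika} 41, 403--404.

Lana, G. C., Franco, G. C. \& Ndreca, S. (2018). Bias corrected minimum distance estimator for short and long memory processes. arXiv:1809.07415.

Lee, J. \& Ko, K. (2009). First-order bias correction for fractionally integrated time series. {\it Canadian Journal of Statistics} 37, 476--493.

Marriott, F. H. C. \& Pope, J. A. (1954). Bias in the estimation of autocorrelations. {\it Biometrika} 41, 390--402.

M\"uller, U. K. \& Wang, Y. (2019). Nearly weighted risk minimal unbiased estimation. {\it Journal of Econometrics} 209, 18--34.

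Olkin, I. \& Pratt, J. W. (1958). Unbiased estimation of certain correlation coefficients. {\it The Annals of Mathematical Statistics} 29, 201--211.

Percival, D. B. (1993). Three curious properties of the sample variance and autocovariance for stationary processes with unknown mean. {\it The American Statistician} 47, 274--276.

Quenouille, M. H. (1949). Approximate tests of correlation in time-series. {\it Journal of the Royal Statistical Society B} 11, 68--84.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. \& Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. {\it Physica D} 58, 77--94.

Vladimirov, V. S. (2002). {\it Methods of the Theory of Generalized Functions}. London: Taylor \& Francis.

Vogelsang, T. J. \& Yang, J. (2016). Exactly/nearly unbiased estimation of autocovariances of a univariate time series with unknown mean. {\it Journal of Time Series Analysis} 37, 723--740.

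Walther, A. (1963). The question of phase retrieval in optics. {\it Optica Acta} 10, 41--49.

Washio, Y., Morimoto, H. \& Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. {\it Bulletin of Mathematical Statistics} 6, 69--94.

Zieli\'nski, R. (1999). A median-unbiased estimator of the AR(1) coefficient. {\it Journal of Time Series Analysis} 20, 477--481.

\endgroup

\end{document}
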